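# Sharp sample sizes for kernel matrix completion with features in general position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker kernel regression completes a matrix from any pattern of entries, but the usual Kronecker identities require the entries to fill a submatrix. We show that these identities still control independent sampling. For any two kernels, independently drawn entries have at least the expected rank and Gaussian mutual information of a random submatrix with the same inclusion probabilities. This comparison yields three sharp thresholds for noiseless recovery.

First, for kernels of ranks $d_x,d_y\gg\log(d_xd_y)$ with features in general position, $(1+o(1))d_xd_y$ uniformly random entries recover every matrix in the kernel space with high probability. No incoherence is needed and the result holds over any field, so products of maximum distance separable codes of comparable lengths achieve the erasure capacity. Second, with such features, $(1+o(1))r(d_x+d_y-r)$ entries determine a generic real matrix of rank $r\gg\log(d_x+d_y)$. Third, without kernels, we locate the threshold for unique completion of a generic real square matrix of any rank. The last two results concern identifiability and give no efficient algorithm.

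## I. Introduction

Matrix completion (MC) seeks the missing entries of a matrix that lies in a model with few parameters [2]. Fewer entries than parameters do not determine a generic matrix of the model, and carefully arranged patterns attain this *counting bound*. For instance, a generic $n\times n$ matrix of rank $r$ is determined by $r$ rows and $r$ columns, that is, by $r(2n-r)$ entries [3]. In recommender systems and sensor networks, however, the entries are scattered, and the standard model draws them independently at random. This paper asks whether scattering costs anything.

For low-rank matrices, recent works [4], [5] obtain the optimal sample size up to constant factors under incoherence. The algebraic approach [6]–[8] asks instead when a generic matrix is determined at all, and its threshold is known for fixed rank [9]. For the closely related problem of graph rigidity, the threshold was found in fixed dimension in [10] and in dimension $o(\sqrt n)$ in [11]. It was conjectured in [12] to be the counting bound in all dimensions well above $\log n$.

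Prior information reduces the number of parameters and allows empty rows and columns to be extrapolated. Giménez-Febrer, Pagès-Zamora and Giannakis [1] encode it in a row kernel and a column kernel, and regress the observations on their Kronecker product. Their tests use uniform sampling, but their error bound does not tell at which sample size recovery becomes possible. Matrix concentration gives sufficient sample sizes for models of this kind [13]–[15]. These need incoherence or moment assumptions, and they exceed the counting bound by a constant or logarithmic factor.

The obstacle is identified in [1, Remark 1]. Earlier Kronecker methods [16] observe a full submatrix, so that the problem splits into a row problem and a column problem. Scattered entries destroy this splitting. Whether a given pattern suffices cannot even be read from the ranks of the row subsets of the two feature matrices [17]. In coding theory, the same question asks whether a product code achieves capacity on the erasure channel. The standard route to such results needs a large symmetry group [18], [19], which given features need not have.

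Here we use the submatrix as a tool of proof. The entries of a random submatrix are positively correlated, while rank and entropy have diminishing returns. A known comparison of dependent and independent variables [20] then shows that scattering the entries can only help. Our contribution is to apply this comparison to random submatrices and staircases, which nearly attain the counting bound. For features in general position, this gives sharp noiseless sample sizes for both estimators of [1] and for generic low-rank factorizations, in the ranges stated below. To our knowledge, neither the product inequality for arbitrary features nor the threshold for all ranks was previously known.

Section II fixes the model, and Section III states the comparison. Sections IV and V treat kernel regression and low-rank factorization. Section VI gives examples of admissible kernels, and Section VII concludes. Proofs are in the Appendix.

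**Notation.** Boldface letters denote vectors and matrices, $[N]:=\{1,\ldots,N\}$, and logarithms are natural. A set in a subscript selects rows of a feature matrix, a principal submatrix of a kernel matrix, or entries of a data matrix. The random set $\Omega_p\subseteq[N]\times[L]$ contains each entry independently with probability $p$, and $S:=pNL$ is its mean size. If a stated sample size exceeds $NL$, we take $p=1$.

## II. Preliminaries

Consider kernel matrices $\mathbf K_x=\mathbf X\mathbf X^T$ and $\mathbf K_y=\mathbf Y\mathbf Y^T$. The feature matrices $\mathbf X\in\mathbb R^{N\times d_x}$ and $\mathbf Y\in\mathbb R^{L\times d_y}$ have linearly independent columns $\mathbf x_a$ and $\mathbf y_b$. Let $\boldsymbol\Phi:=\mathbf Y\otimes\mathbf X$ and $\mathbf K_z:=\boldsymbol\Phi\boldsymbol\Phi^T$. Given observations $\bar{\mathbf m}$ of an $N\times L$ matrix $\mathbf F$ on a set $\Omega$ with sampling matrix $\mathbf S$, the KKMCEX estimator of [1] is

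$$\operatorname{vec}(\hat{\mathbf F})=\mathbf K_z\mathbf S^T(\mathbf S\mathbf K_z\mathbf S^T+\mu\mathbf I)^{-1}\bar{\mathbf m}.$$

Its variant RRMCEX keeps only the $D$ leading eigenvectors of $\mathbf K_z$. Take the columns of $\mathbf X$ and $\mathbf Y$ to be scaled eigenvectors in decreasing order of eigenvalue. With ties suitably broken, the retained pairs form a *lower set* $\Lambda$, meaning that $(a,b)\in\Lambda$ implies $[a]\times[b]\subseteq\Lambda$. We discard unused columns, so that $d_x$ and $d_y$ are the largest indices in $\Lambda$. KKMCEX is the case $\Lambda=[d_x]\times[d_y]$.

Both estimators fit a matrix in the space

$$\mathcal W_\Lambda:=\operatorname{span}\{\mathbf x_a\mathbf y_b^T:(a,b)\in\Lambda\},\qquad \dim\mathcal W_\Lambda=|\Lambda|=D.$$

Let $\operatorname{null}(\Omega)$ be the dimension of the subspace of $\mathcal W_\Lambda$ that vanishes on $\Omega$. Without noise and as $\mu\to0$, every $\mathbf F\in\mathcal W_\Lambda$ is recovered if and only if $\operatorname{null}(\Omega)=0$. This requires $|\Omega|\ge D$. The definitions of $\mathcal W_\Lambda$ and $\operatorname{null}(\Omega)$ make sense over any field.

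**Definition 1.** A matrix with $a$ columns is in *general position* if every $a$ of its rows are linearly independent. The features are in general position for $\Lambda$ if, for each maximal pair $(a,b)\in\Lambda$, the first $a$ columns of $\mathbf X$ and the first $b$ columns of $\mathbf Y$ are in general position.

For noisy data we use the regularized Nyström residual of [1, Lemma 2]. With $\boldsymbol\phi_e^T$ the row of $\boldsymbol\Phi$ at entry $e$, its diagonal is

$$\rho_e(\Omega)=\min_{\mathbf c}\ \|\boldsymbol\phi_e-\boldsymbol\Phi_\Omega^T\mathbf c\|_2^2+\mu\|\mathbf c\|_2^2. \tag{1}$$

KKMCEX estimates entry $e$ by $\mathbf c^T\bar{\mathbf m}$ at the minimizer. Hence $\rho_e$ bounds the mean-square error (MSE) at $e$ whenever $\operatorname{vec}(\mathbf F)=\boldsymbol\Phi\boldsymbol\xi$ with $\|\boldsymbol\xi\|_2\le1$ and the noise is white with variance at most $\mu$.

## III. Scattered versus structured sampling

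A set function $f$ is *submodular* if each increment

$$\partial_ef(\Omega):=f(\Omega\cup\{e\})-f(\Omega\setminus\{e\})$$

is nonincreasing in $\Omega$. We need three examples, all nondecreasing.

- The rank $D-\operatorname{null}(\Omega)$. Its increment is one exactly when $\Omega\setminus\{e\}$ does not determine entry $e$.
- The function $\log\det(\mathbf I+\mu^{-1}(\mathbf K_z)_\Omega)$, which is twice the mutual information under Gaussian signal and noise. Its increment is $\log(1+\rho_e(\Omega\setminus\{e\})/\mu)$, which is nonincreasing by (1).
- The entropy $H(\mathbf F_\Omega)$ of a random matrix with finitely many values. Its increment is a conditional entropy.

**Definition 2.** A random subset $\Theta$ of a finite set is a *monotone pattern* if it is a function of independent real labels, and lowering a label can only add elements to $\Theta$.

The next lemma is a case of a theorem of Christofides and Vaggelatou [20]. Its short proof is included in the Appendix.

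**Lemma 1.** *Let $\Theta$ be a monotone pattern, and let $\Omega$ contain each element $e$ independently with probability $\mathbb P(e\in\Theta)$. Then $\mathbb Ef(\Omega)\ge\mathbb Ef(\Theta)$ for every submodular $f$.*

A random submatrix is a monotone pattern, and on it the Kronecker identities are available. This gives a product rule with no assumption on the features.

**Theorem 1.** *Let $I$ contain row $i$ with probability $\alpha_i$, and let $J$ contain column $j$ with probability $\beta_j$, all independently. Let $\Omega$ contain each entry $(i,j)$ independently with probability $\alpha_i\beta_j$. For all $\mathbf X$ and $\mathbf Y$ over any field,*

$$\mathbb E\operatorname{rank}\boldsymbol\Phi_\Omega\ \ge\ \mathbb E\operatorname{rank}\mathbf X_I\cdot\mathbb E\operatorname{rank}\mathbf Y_J. \tag{2}$$

*For all real kernel matrices and all $\mu>0$,*

$$\mathbb E\log\det\big(\mathbf I+\mu^{-1}(\mathbf K_z)_\Omega\big)\ \ge\ \mathbb E\log\det\big(\mathbf I+\mu^{-1}(\mathbf K_y)_J\otimes(\mathbf K_x)_I\big). \tag{3}$$

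Equality holds in both when $\mathbf Y=\mathbf I$ and all $\beta_j=1$. Reading $\mathbf X$ and $\mathbf Y$ as generator matrices gives the following statement about erasure decoding.

**Corollary 1.** *Suppose two linear codes of dimensions $d_x$ and $d_y$ fail to be decodable with probabilities $\eta_x$ and $\eta_y$ when symbols are received independently with probabilities $\alpha$ and $\beta$, respectively. When symbols are received with probability $\alpha\beta$, their product code fails with probability at most $d_xd_y(\eta_x+\eta_y)$.*

Indeed, the expected rank in (2) is at least $d_xd_y(1-\eta_x)(1-\eta_y)$, and Markov's inequality applies to the rank deficit.

General position is the maximum distance separable (MDS) property. For MDS codes of fixed rates and comparable lengths, $\eta_x$ and $\eta_y$ are exponentially small once $\alpha$ and $\beta$ exceed the rates. Since rates multiply, every such product achieves the erasure capacity under maximum-likelihood block decoding. This includes products of Reed–Solomon codes with arbitrary evaluation points.

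## IV. Sample size of Kronecker kernel regression

For a general lower set, we replace the submatrix by a random staircase. Define

$$S(D,\ell):=\Big(\sqrt D+\sqrt\ell\,\big(\sqrt{d_x}+\sqrt{d_y}\big)+\ell\Big)^2,$$

$$\Delta:=\min_{(a,b)\in\Lambda}\Big(1-\frac{a-1}{N}\Big)\Big(1-\frac{b-1}{L}\Big).$$

**Theorem 2.** *Let the features be in general position for a lower set $\Lambda$ of size $D$, over any field.*

*(a) If $\ell>0$ and $S\ge S(D,\ell)$, then $\mathbb E\operatorname{null}(\Omega_p)\le2De^{-\ell}$. In particular, with probability at least $1-2De^{-\ell}$, the noiseless entries in $\Omega_p$ determine every $\mathbf F\in\mathcal W_\Lambda$.*

*(b) Reveal the entries in uniformly random order, and let $S^*$ be the number revealed when the nullity first vanishes. Then $S^*\ge D$ and*

$$\mathbb ES^*\le D+\frac{\sqrt D\,\big(\sqrt{d_x}+\sqrt{d_y}\big)}{2\Delta}. \tag{4}$$

The recovery threshold is therefore $(1+o(1))D$ in either of two regimes:

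- $D\gg(d_x+d_y)\log D$, which for KKMCEX means $\min(d_x,d_y)\gg\log(d_xd_y)$;
- $D\gg d_x+d_y$, with $\Delta$ bounded away from zero.

In these regimes, no sampling strategy saves a positive fraction of the entries over uniform sampling, even if it knows the kernels.

The elementary bound $\mathbb ES^*\le D/\Delta$ gives this conclusion only when $\Delta\to1$. For KKMCEX with $N=L=2000$ and $d_x=d_y=1000$, it asks for almost the whole matrix, and completing row by row takes about $2D$ entries. In contrast, (4) gives $\mathbb ES^*<1.13D$.

**Remark 1.** Some restrictions of this kind are necessary. If the features are indicators of large equal blocks, general position fails and about $D\log D$ entries are needed to hit all $D$ blocks. If $d_y=1$, $d_x=N/2$ and $L$ is large, then $N/2$ distinct rows must be hit, which takes about $1.39D$ entries. If $d_x=N$ and $L\gg\log N$, every row must be hit, which takes about $N\log N$ entries.

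**Remark 2.** Inequality (2) can be iterated. For $t$ factors in general position with ranks $d_k$ and $D=\prod_kd_k$, combining it with (8) below shows that a mean sample size of $\prod_k(\sqrt{d_k}+\sqrt\ell)^2$ gives exact recovery with probability at least $1-tDe^{-\ell}$.

### A. Error analysis with noise

General position says nothing about conditioning. However, (3) transfers conditioning from the two factors to scattered entries.

**Theorem 3.** *Let the features be real, $D=d_xd_y$, $\kappa\ge1$ and $0\le\eta\le1/2$. Draw $I$ and $J$ as in Theorem 1 with constant probabilities $\alpha,\beta>0$. Suppose that each of the events*

$$\mathbf X_I^T\mathbf X_I\succeq\frac\alpha\kappa\,\mathbf X^T\mathbf X,\qquad \mathbf Y_J^T\mathbf Y_J\succeq\frac\beta\kappa\,\mathbf Y^T\mathbf Y$$

*has probability at least $1-\eta$. If $S_0:=\alpha\beta NL<S\le NL$, then for every $\mu>0$,*

$$\frac1{NL}\sum_e\mathbb E\log\Big(1+\frac{\rho_e(\Omega_p)}\mu\Big)\le\frac{D}{S-S_0}\left[\log\frac{\kappa^2S}{S_0}+2\eta\log\Big(1+\frac{\|\mathbf K_z\|_2}{\mu}\Big)\right]. \tag{5}$$

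The hypotheses imply $S_0\ge D/4$. Take $S=(1+\varepsilon)S_0$ with $\varepsilon$ and $\kappa$ fixed, and suppose the last term in the bracket is bounded. Then the right side of (5) is bounded independently of the matrix size. By Markov's inequality, the MSE is a bounded multiple of $\mu$ on all but a small expected fraction of the entries. Note that (5) controls a geometric mean over the entries, and not the total MSE.

## V. Sample size of low-rank factorization

The factorization model reviewed in [1, Sec. III] adds a rank constraint to the kernels. Its matrices are

$$\mathbf F=\mathbf X\mathbf A\mathbf B^T\mathbf Y^T, \tag{6}$$

where $\mathbf A$ is $d_x\times r$ and $\mathbf B$ is $d_y\times r$. The model has dimension $D_r:=r(d_x+d_y-r)$. We say that $\Omega$ *determines* $\mathbf F$ if no other matrix of the form (6) agrees with $\mathbf F$ on $\Omega$. *Generic* means for Lebesgue-almost every real pair $(\mathbf A,\mathbf B)$.

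**Theorem 4.** *Let $\mathbf X$ and $\mathbf Y$ be in general position, $1\le r<\min(d_x,d_y)$, $\ell>0$ and $S\ge S(D_{r+1},\ell)$. Observations are noiseless.*

*(a) Over the reals, $\Omega_p$ determines a generic $\mathbf F$ with probability at least $1-2D_{r+1}e^{-\ell}$. Any set of fewer than $D_r$ entries leaves a generic $\mathbf F$ undetermined.*

*(b) Over any field, let $\mathcal F$ be a finite nonempty family of matrices of the form (6) whose $r\times r$ minors are all nonzero. There is a decoder, depending on $\mathcal F$ and $p$, that recovers each $\mathbf F\in\mathcal F$ from its entries on $\Omega_p$ with probability at least $1-8e^{-\ell}\log|\mathcal F|$.*

For $1\le\ell\le r$ we have $S(D_{r+1},\ell)=(1+O(\sqrt{\ell/r}))D_r$. Part (a) thus places the threshold at the counting bound whenever $r\gg\log(d_x+d_y)$. Part (b) needs no genericity. It reaches the same sample size for all matrices with nonzero $r\times r$ minors and $b$-bit entries, provided that $r\gg\log(bNL)$.

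### A. Completion without prior information

With $\mathbf X=\mathbf Y=\mathbf I$ there is a second obstruction, since every row and column needs $r$ observations. To first order, there are no others.

**Theorem 5.** *Let $N=L=n\to\infty$, $\mathbf X=\mathbf Y=\mathbf I$, and $1\le r=r(n)<n$. Let $\lambda>r$ solve $\lambda-r-r\log(\lambda/r)=\log n$, and put*

$$S_r:=\max\{r(2n-r),\ n\lambda\}.$$

*Fix $\varepsilon\in(0,1)$. With probability tending to one, the noiseless entries in $\Omega_p$ determine a generic real matrix of rank $r$ if $S\ge(1+\varepsilon)S_r$, and leave it undetermined if $S\le(1-\varepsilon)S_r$.*

The two terms cross at $r\sim\log n/(1-\log2)$, as they do for rigidity in [11]. Above this rank, rank minimization recovers generic matrices at the counting bound. For fixed $r$, the result of [9] is finer.

**Remark 3.** Lemma 1 also applies to rigidity. Choose each of $n$ vertices with probability $q$, and join all pairs that contain a chosen vertex. This monotone pattern has edge probability $p=1-(1-q)^2$, and it is generically rigid in $\mathbb R^d$ once $d$ vertices are chosen. Apply Lemma 1 to the rank of the rigidity matrix, together with (8). Then $G(n,p)$ is rigid with probability at least $1-dne^{-\ell}$ whenever $n(1-\sqrt{1-p})\ge(\sqrt d+\sqrt\ell)^2$. For $d\gg\log n$, this is the threshold conjectured in [12]. We record it without a claim of priority.

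## VI. Kernels in general position

Several standard kernels satisfy Definition 1.

- **Linear kernels.** Feature matrices drawn from a density are in general position almost surely.
- **Polynomial kernels on distinct scalars.** The feature matrix is a Vandermonde matrix, up to column scaling.
- **Laplacian kernels on a path.** The $a$ eigenvectors of lowest frequency span the polynomials of degree below $a$ in the distinct numbers $\cos(\pi(i-\frac12)/N)$.
- **Bandlimited kernels on a cycle.** The $2k+1$ lowest frequencies qualify, because a nonzero trigonometric polynomial of degree $k$ has at most $2k$ zeros.
- **Gaussian kernels on distinct scalars.** The kernel matrix is strictly totally positive, so its $a$ leading eigenvectors are in general position for every $a$ [21].

One-hot features are usually not in general position. Theorem 1 still applies to them.

## VII. Conclusions

For any two kernels, independently scattered entries are at least as informative as a random submatrix, in expected rank and in Gaussian mutual information. For features in general position, and in the regimes of Theorems 2 and 4, this places the noiseless recovery threshold at the number of parameters. For generic real square matrices without kernels, it gives the threshold at every rank.

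The argument does not give a total MSE bound at these sample sizes or an efficient decoder for Theorem 4. It also leaves open whether uniqueness in Theorem 4(a) holds for every matrix with nonzero $r\times r$ minors.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

Fix an element $e$, and let $\zeta$ be the indicator of $e\in\Theta$. Then

$$f(\Theta)=f(\Theta\setminus\{e\})+\zeta\,\partial_ef(\Theta).$$

As functions of the labels, $\zeta$ is nonincreasing and $\partial_ef(\Theta)$ is nondecreasing. The Harris inequality [22] gives

$$\mathbb E[\zeta\,\partial_ef(\Theta)]\le\mathbb E\zeta\cdot\mathbb E\,\partial_ef(\Theta).$$

Introduce a new label $w$, uniform on $[0,1]$, and include $e$ exactly when $w\le\mathbb E\zeta$. Neither $f(\Theta\setminus\{e\})$ nor $\partial_ef(\Theta)$ changes, so $\mathbb Ef$ does not decrease. The new set is a monotone pattern with the same inclusion probabilities. Repeating this for every $e$ proves Lemma 1.

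For Theorem 1, give the rows and columns independent labels $u_i$ and $v_j$, uniform on $[0,1]$. The set $I\times J=\{(i,j):u_i\le\alpha_i,\ v_j\le\beta_j\}$ is a monotone pattern. On it, the feature matrix is $\mathbf Y_J\otimes\mathbf X_I$ and the kernel matrix is $(\mathbf K_y)_J\otimes(\mathbf K_x)_I$. Lemma 1 and the independence of $I$ and $J$ give (2) and (3). ∎

### B. Proof of Theorem 2

We may assume that the first $k$ columns of $\mathbf X$ are in general position for every $k$, and likewise for $\mathbf Y$. To see this, pass to an infinite extension field, which changes no rank. The space $\mathcal W_\Lambda$ depends only on the column spans at maximal pairs of $\Lambda$, so the intermediate spans may be chosen freely.

Suppose that $\mathcal U\subset\mathcal U'$ are spans in general position, of dimensions $0\le k<a$. Restriction to any $k+1$ rows is injective on $\mathcal U$ and surjective on $\mathcal U'$. The vectors of $\mathcal U'$ whose restriction lies in that of $\mathcal U$ thus form a proper subspace. Any vector outside these finitely many subspaces extends $\mathcal U$ in general position.

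The first claim of the next lemma is the classical interpolation property of lower sets [23].

**Lemma 2.** *For any distinct rows $i_1,i_2,\ldots$ and distinct columns $j_1,j_2,\ldots$, the set $\{(i_a,j_b):(a,b)\in\Lambda\}$ has nullity zero. Moreover, every nonzero matrix in $\mathcal W_\Lambda$ has at least $\Delta NL$ nonzero entries.*

*Proof.* Subtract from each $\mathbf x_a$ a combination of earlier columns so that it vanishes at $i_1,\ldots,i_{a-1}$. By general position this is possible, and the result is nonzero at $i_a$. Do the same for $\mathbf Y$. Since $\Lambda$ is a lower set, $\mathcal W_\Lambda$ is unchanged. Now $\mathbf x_{a'}\mathbf y_{b'}^T$ vanishes at $(i_a,j_b)$ unless $a'\le a$ and $b'\le b$. The evaluation matrix is therefore triangular with nonzero diagonal.

For the second claim, write the matrix as $\sum_b\mathbf g_b\mathbf y_b^T$ and take the largest $b$ with $\mathbf g_b\ne\mathbf 0$. For some $(a,b)\in\Lambda$, the vector $\mathbf g_b$ lies in the span of $\mathbf x_1,\ldots,\mathbf x_a$, so it has at least $N-a+1$ nonzero entries. Each corresponding row of the matrix is a nonzero combination of $\mathbf y_1,\ldots,\mathbf y_b$, and has at least $L-b+1$ nonzero entries. ∎

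Now take independent labels $u_i$ uniform on $[0,N]$ and $v_j$ uniform on $[0,L]$, with order statistics $u_{(a)}$ and $v_{(b)}$. For a finite union $\mathcal R$ of rectangles $[0,s]\times[0,t]$, the staircase

$$\Theta:=\{(i,j):(u_i,v_j)\in\mathcal R\}$$

is a monotone pattern. Its inclusion probabilities are at most $|\mathcal R|/(NL)$, where $|\mathcal R|$ is the area.

Apply Lemma 2 with rows and columns ordered by their labels. Each of its $D$ entries that is missing from $\Theta$ adds at most one to the nullity. By Lemma 1, whenever $S\ge|\mathcal R|$,

$$\mathbb E\operatorname{null}(\Omega_p)\le\mathbb E\operatorname{null}(\Theta)\le\sum_{(a,b)\in\Lambda}\mathbb P\big((u_{(a)},v_{(b)})\notin\mathcal R\big). \tag{7}$$

Below, $m_b:=\max\{a:(a,b)\in\Lambda\}$ and $h_a:=\max\{b:(a,b)\in\Lambda\}$. Both sequences sum to $D$.

*Part (a).* Put $\bar a:=(\sqrt a+\sqrt\ell)^2$ and $\mathcal R:=\bigcup_{(a,b)\in\Lambda}[0,\bar a]\times[0,\bar b]$. If $\bar a<N$, the number of labels in $[0,\bar a]$ is binomial with mean $\bar a$. The Chernoff bound with $\theta:=\sqrt{a/\bar a}$ gives

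$$\mathbb P(u_{(a)}>\bar a)\le\theta^{-a}e^{-\bar a(1-\theta)}\le e^{a(1/\theta-1)-\bar a(1-\theta)}=e^{-\ell}. \tag{8}$$

If $\bar a\ge N$, the probability is zero. The same holds for columns, so the right side of (7) is at most $2De^{-\ell}$.

It remains to bound the area. The region $\mathcal R_1:=\bigcup_{(a,b)\in\Lambda}[0,\bar a]\times[0,b]$ has area $\sum_b(\sqrt{m_b}+\sqrt\ell)^2$. Minkowski's inequality gives $|\mathcal R_1|^{1/2}\le\sqrt D+\sqrt{\ell d_y}$. If $\mathcal R_1$ has height $h(s)$ above $s\in[0,\bar d_x]$, then $\mathcal R$ has height $(\sqrt{h(s)}+\sqrt\ell)^2$ there. A second use of Minkowski's inequality gives

$$|\mathcal R|^{1/2}\le|\mathcal R_1|^{1/2}+\sqrt{\ell\,\bar d_x}\le S(D,\ell)^{1/2}.$$

*Part (b).* Take $\mathcal R:=\bigcup_{(a,b)\in\Lambda}[0,a]\times[0,b]$, of area $D$. Let $h(s)$ be its height above $s$, with $h(s)=0$ for $s>d_x$. A pair counted in (7) satisfies either $u_{(a)}>m_b$ or $b\le h(u_{(a)})<v_{(b)}$.

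A binomial variable $Q$ with mean $m$ obeys $\mathbb E(m-Q)_+=\frac12\mathbb E|m-Q|\le\frac12\sqrt m$. For each $b$, the expected number of pairs of the first kind is therefore at most $\frac12\sqrt{m_b}$. Given the row labels, each row $i$ accounts for at most $\frac12\sqrt{h(u_i)}$ pairs of the second kind in expectation. Also, $\sum_i\mathbb E\sqrt{h(u_i)}=\sum_a\sqrt{h_a}$. For $p=D/(NL)$, the Cauchy–Schwarz inequality now yields

$$\mathbb E\operatorname{null}(\Omega_p)\le\frac12\sum_b\sqrt{m_b}+\frac12\sum_a\sqrt{h_a}\le\frac{\sqrt D}{2}\big(\sqrt{d_x}+\sqrt{d_y}\big).$$

Generate the random order from independent uniform times in $[0,1]$. The entries revealed by time $p$ form $\Omega_p$, and the rest follow in uniformly random order. While the nullity is positive, some nonzero matrix in $\mathcal W_\Lambda$ vanishes on all revealed entries. By Lemma 2, the next entry falls in its support with probability at least $\Delta$, and then the nullity drops. Hence $\mathbb ES^*\le\mathbb E|\Omega_p|+\mathbb E\operatorname{null}(\Omega_p)/\Delta$, which gives (4). ∎

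### C. Proof of Theorem 3

For any set function, $\frac{d}{dq}\mathbb Ef(\Omega_q)=\sum_e\mathbb E\,\partial_ef(\Omega_q)$. If $f$ is submodular, this derivative is nonincreasing in $q$. Thus, for $q<p$,

$$\sum_e\mathbb E\,\partial_ef(\Omega_p)\le\frac{\mathbb Ef(\Omega_p)-\mathbb Ef(\Omega_q)}{p-q}. \tag{9}$$

Take $q=\alpha\beta$ and

$$f(\Omega)=\log\det(\mathbf I+\mu^{-1}(\mathbf K_z)_\Omega)=\log\det(\mathbf I+\mu^{-1}\boldsymbol\Phi_\Omega^T\boldsymbol\Phi_\Omega).$$

By (1), $\partial_ef(\Omega)\ge\log(1+\rho_e(\Omega)/\mu)$. Let $\sigma_1,\ldots,\sigma_D$ be the nonzero eigenvalues of $\mathbf K_z$. Concavity of $\log\det$ gives

$$\mathbb Ef(\Omega_p)\le\sum_k\log(1+p\sigma_k/\mu).$$

With probability at least $1-2\eta$, we have $\boldsymbol\Phi_{I\times J}^T\boldsymbol\Phi_{I\times J}\succeq q\kappa^{-2}\boldsymbol\Phi^T\boldsymbol\Phi$. Since $f\ge0$, inequality (3) implies

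$$\mathbb Ef(\Omega_q)\ge(1-2\eta)\sum_k\log\Big(1+\frac{q\sigma_k}{\kappa^2\mu}\Big).$$

The difference between these two bounds is at most $D\log(\kappa^2p/q)+2\eta D\log(1+\|\mathbf K_z\|_2/\mu)$. Substituting in (9) and dividing by $NL$ proves (5). ∎

### D. Proof of Theorem 4

Fix real matrices $\mathbf A_+$ and $\mathbf B_+$ with $r+1$ columns such that $\mathbf X\mathbf A_+$ and $\mathbf Y\mathbf B_+$ are in general position. Almost every choice qualifies, because any $r+1$ rows of $\mathbf X$ or of $\mathbf Y$ are independent. The tangent space

$$\mathcal T:=\{\mathbf X(\mathbf A_+\mathbf P^T+\mathbf Q\mathbf B_+^T)\mathbf Y^T:\ \mathbf P,\mathbf Q\text{ arbitrary}\}$$

becomes a space $\mathcal W_\Lambda$ after completing $\mathbf A_+$ and $\mathbf B_+$ to bases. Here $\Lambda=([r+1]\times[d_y])\cup([d_x]\times[r+1])$ has size $D_{r+1}$, and the features are in general position for it.

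The next lemma adapts Connelly's tangent-space argument [24]. It parallels Jordán's theorem that rigidity in dimension $d+1$ implies global rigidity in dimension $d$ [25].

**Lemma 3.** *If no nonzero matrix in $\mathcal T$ vanishes on $\Omega$, then $\Omega$ determines a generic matrix of the form (6).*

*Proof.* The hypothesis says that a matrix depending polynomially on $(\mathbf A_+,\mathbf B_+)$ has its largest possible rank $D_{r+1}$. It therefore holds for almost every such pair. By Fubini's theorem, for generic $(\mathbf A,\mathbf B)$ we may assume that it holds with $\mathbf A_+=[\mathbf A,\mathbf a]$ and $\mathbf B_+=[\mathbf B,\mathbf b]$, both of full column rank.

Let $\Psi(\mathbf A,\mathbf B):=(\mathbf X\mathbf A\mathbf B^T\mathbf Y^T)_\Omega$. The Zariski closure $\mathcal V$ of the image of $\Psi$ is irreducible, and its dimension is the maximal rank of $d\Psi$. A generic $(\mathbf A,\mathbf B)$ attains this rank and maps to a nonsingular point of $\mathcal V$. The range of $d\Psi(\mathbf A,\mathbf B)$ is then the whole tangent space of $\mathcal V$ at that point.

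Suppose that $\Psi(\mathbf A',\mathbf B')=\Psi(\mathbf A,\mathbf B)$. Differentiating the equations of $\mathcal V$ shows that the range of $d\Psi(\mathbf A',\mathbf B')$ lies in the same tangent space. For each column $\mathbf a'$ of $\mathbf A'$, there are consequently $\mathbf P$ and $\mathbf Q$ such that

$$\mathbf X(\mathbf a'\mathbf b^T-\mathbf A\mathbf P^T-\mathbf Q\mathbf B^T)\mathbf Y^T$$

vanishes on $\Omega$. This matrix lies in $\mathcal T$, so $\mathbf a'\mathbf b^T=\mathbf A\mathbf P^T+\mathbf Q\mathbf B^T$.

Multiply on the right by a vector $\mathbf z$ with $\mathbf B^T\mathbf z=\mathbf 0$ and $\mathbf b^T\mathbf z=1$. This shows that $\mathbf a'$ is in the range of $\mathbf A$. Hence $\mathbf X(\mathbf A'\mathbf B'^T-\mathbf A\mathbf B^T)\mathbf Y^T$ lies in $\mathcal T$. It vanishes on $\Omega$, and so it is zero. ∎

*Part (a).* Sufficiency follows from Theorem 2(a) and Lemma 3. Conversely, the matrices (6) of rank $r$ form a manifold of dimension $D_r$. Near a generic point, restriction to $\Omega$ has constant rank at most $|\Omega|$. If $|\Omega|<D_r$, its fibers there have positive dimension.

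*Part (b).* Let $\Theta$ be the staircase from the proof of Theorem 2(a), for $\Lambda=([r]\times[d_y])\cup([d_x]\times[r])$. Its region has area at most $S(D_r,\ell)\le S$. By (8), with probability at least $1-4e^{-\ell}$ it contains a set $(I\times J_0)\cup(I_0\times J)$ with $|I|=d_x$, $|J|=d_y$ and $|I_0|=|J_0|=r$.

By general position, these entries give the full columns in $J_0$ and the full rows in $I_0$. The skeleton formula [3] then recovers any $\mathbf F\in\mathcal F$ as

$$\mathbf F=\mathbf F_{[N]\times J_0}\,\mathbf F_{I_0\times J_0}^{-1}\,\mathbf F_{I_0\times[L]}.$$

Put any prior on $\mathcal F$, independent of the pattern. Lemma 1 applied to $H(\mathbf F_\Omega)$ gives

$$\mathbb E\,H(\mathbf F\mid\mathbf F_{\Omega_p})\le\mathbb E\,H(\mathbf F\mid\mathbf F_\Theta)\le4e^{-\ell}\log|\mathcal F|=:\delta.$$

Every distribution $\pi$ satisfies $1-\max\pi\le-\log\max\pi\le H(\pi)$. For every prior, the maximum a posteriori decoder thus errs with probability at most $\delta$.

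There are finitely many matrices and finitely many decoders. By the minimax theorem, some randomized decoder errs with probability at most $\delta$ on each $\mathbf F\in\mathcal F$. Output the matrix to which it assigns probability above $1/2$, if there is one. By Markov's inequality, this deterministic decoder errs with probability at most $2\delta$ on each $\mathbf F$. ∎

### E. Proof of Theorem 5

Passing to subsequences, we may assume that $r/\log n\to\infty$ or that $r=O(\log n)$.

In the first case, $\lambda\sim r$, and $D_r\ge nr$ gives $S_r\sim D_r$. Sufficiency follows from Theorem 4(a) with $\ell=3\log n$. Necessity holds because $|\Omega_p|<D_r$ with high probability.

Assume from now on that $r=O(\log n)$, so that $\log n\le\lambda-r$ and $\lambda=O(\log n)$. By monotonicity, we may take $S=(1\pm\varepsilon)S_r$.

*Necessity.* If $S_r=D_r$ or $np\le r$, then again $|\Omega_p|<D_r$ with high probability. Otherwise $r<np=(1-\varepsilon)\lambda$. The function $g(t):=t-r-r\log(t/r)$ is convex and vanishes at $r$, so $g(np)\le(1-\varepsilon)\log n$.

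By Stirling's formula, a row has exactly $r-1$ observations with probability at least $n^{-o(1)}e^{-g(np)}\ge n^{-1+\varepsilon-o(1)}$. The rows are independent, so such a row exists with high probability. Some nonzero vector in the row space of $\mathbf F$ vanishes at its observed positions. Adding that vector to the row gives another completion of rank at most $r$.

*Sufficiency.* Put $k:=r+1$. Let $Z$ be the union of the supports of all matrices in $\mathcal T$ that vanish on $\Omega_p$. By Lemma 3, it suffices to show that $Z$ is empty with high probability. Theorem 2 will show that $Z$ is sparse. We then finish with a minimum-degree argument in the manner of [10], [11].

Let $q:=(1+\varepsilon/2)S_r/n^2$. We have $D_k\le2kn\le(1+o(1))S_r$ and $S_r\ge n\log n$. Hence, for large $n$, Theorem 2(a) applies to $\mathcal T$ and $\Omega_q$ with $\ell=c\log n$, for some constant $c=c(\varepsilon)\in(0,1)$. Inequality (9) for the rank gives

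$$\mathbb E|Z|\le\frac{\mathbb E\operatorname{null}(\Omega_q)}{p-q}=O(n^{2-c}).$$

Thus $|Z|\le n^{2-c/2}$ with high probability.

No $(k+1)\times(k+1)$ submatrix contains exactly one element of $Z$. Indeed, by general position there are vectors $\mathbf s$ and $\mathbf t$, supported on exactly its rows and its columns, with $\mathbf s^T\mathbf A_+=\mathbf 0$ and $\mathbf t^T\mathbf B_+=\mathbf 0$. Every $\mathbf G\in\mathcal T$ satisfies $\mathbf s^T\mathbf G\mathbf t=0$, so it cannot have exactly one nonzero entry in that submatrix.

Call a row or column *heavy* if it contains more than $n^{1-c/4}$ elements of $Z$. There are at most $2n^{1-c/4}$ heavy rows and columns. Suppose that neither row $i$ nor column $j$ is heavy, and add $k$ other rows and $k$ other columns at random. Apart from $(i,j)$, the resulting submatrix contains $O(kn^{-c/4}+k^2n^{-c/2})<1$ elements of $Z$ on average. Some choice contains none, and so $(i,j)\notin Z$. The heavy rows and columns therefore cover $Z$.

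Choose a minimal subcover, consisting of rows $I$ and columns $J$. Suppose that a row $i\in I$ has $k$ observations in columns outside $J$. For an unobserved entry $(i,j)$ with $j\notin J$, add these $k$ columns and any $k$ rows outside $I$. No other entry of this submatrix is in $Z$, so $(i,j)\notin Z$. Row $i$ could then be removed from the cover, a contradiction. The same holds for columns. In the bipartite graph $\Omega_p$, each vertex of $I\cup J$ thus has at most $r$ neighbors outside $I\cup J$.

Let $M:=\lceil8/c\rceil$. The Chernoff bound with $\theta=r/\lambda$ shows that a vertex has degree at most $r+2M$ with probability at most

$$\theta^{-r-2M}e^{-(1+\varepsilon)(\lambda-r)}\le\lambda^{2M}n^{-1-\varepsilon}.$$

With high probability, all degrees therefore exceed $r+2M$. If $I\cup J$ has $s\ge1$ vertices, it then spans at least $Ms$ edges. The probability that any set with $1\le s\le2n^{1-c/4}$ vertices does so is at most

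$$\sum_s(2n)^s\binom{s^2}{Ms}p^{Ms}\le\sum_s\big[2n(esp)^M\big]^s\longrightarrow0,$$

because $esp=O(n^{-c/4}\log n)$. So the cover, and with it $Z$, is empty with high probability. ∎
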